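\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\Sbb}{\mathbb S}
\newcommand{\Sob}{\mathscr W}
\newcommand{\Hh}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wq}{W_{\mathrm{quasi}}}
\newcommand{\Mr}{\mathcal M_{\mathrm{rank}}}
\newcommand{\Mq}{\mathcal M_{\mathrm{quasi}}}
\newcommand{\Mp}{\mathcal M_{\mathrm{poly}}}
\newcommand{\Mc}{\mathcal M_{\mathrm{conv}}}

\begin{document}

\title{Realizability of optimal occupation measures for energies convex in the Cauchy-Green strain tensor}
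\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a stored energy is convex in the Cauchy-Green strain tensor, its linear relaxation on occupation measures is known to give the correct minimal energy. We ask whether it also gives the correct microstructure: which optimal measures are limits of minimizing sequences? Under strict convexity, and where the relaxed strain is nonsingular, the answer is governed by the rank $k$ of the slack matrix in the Le Dret-Raoult formula. For $k\le1$ the optimal distribution of gradients is unique. For $k=2$ it is realizable if and only if it satisfies one linear equation, and it is then a laminate. Polynomial statistics of optimal microstructures can therefore be bounded sharply by one small semidefinite program. For $k\ge3$ laminates do not suffice, and no test involving finitely many moments recognizes the realizable measures. The latter fact comes from a fold inequality for gradient Young measures on the orthogonal group. This inequality also shows that every compact subset of $O(n)$ without rank-one connections is rigid, with a linear rigidity estimate.
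\end{abstract}

\section{Introduction}

\subsection{Stored energy minimization and its linear relaxation}

An elastic body occupies a bounded Lipschitz domain $\Omega\subset\R^n$, $n\ge2$. Given a stored energy density $W$ and boundary data $y_\partial\in\Sob^{1,\infty}(\Omega;\R^n)$, we are interested in the problem
\begin{equation}\label{eq:cov}
J:=\inf\Bigl\{\int_\Omega W(\nabla y)\,dx:\ y\in y_\partial+\Sob^{1,p}_0(\Omega;\R^n)\Bigr\}.
\end{equation}
We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. The letter $c$ denotes positive constants that may change from line to line.

\begin{assumption}[Growth]\label{ass:growth}
The function $W:\R^{n\times n}\to[0,\infty)$ is continuous, and $c^{-1}|F|^p-c\le W(F)\le c(1+|F|^p)$ for some $p\ge2$.
\end{assumption}

The value $J$ does not change when $W$ is replaced by its quasiconvex envelope $\Wq$, and this relaxed problem has a minimizer \cite[Thm.~9.1]{Dac}. The occupation measure of a deformation $y$ is the image of Lebesgue measure under $x\mapsto(x,y(x),\nabla y(x))$. It is feasible for the linear program (LP)
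\begin{equation}\label{eq:LP}
\begin{aligned}
\inf_{\mu}\quad&\int W(Z)\,d\mu(x,y,Z)\\
\text{s.t.}\quad&\int\Bigl(\sum_i\partial_{x_i}\phi_i+\sum_{i,j}Z_{ji}\,\partial_{y_j}\phi_i\Bigr)d\mu
=\int_{\partial\Omega}\phi(x,y_\partial(x))\cdot\mathbf n\,d\sigma\quad\text{for all }\phi.
\end{aligned}
\end{equation}
Here $\mu$ is a nonnegative measure on $\Omega\times\R^n\times\R^{n\times n}$ with finite moments of order $p$, and $\mathbf n$ is the outer normal. The test fields $\phi(x,y)$ are smooth, with $|\partial_x\phi|\le c(1+|y|^p)$ and $|\partial_y\phi|\le c(1+|y|^{p-1})$.

Henrion, Korda, Kru\v z\'{\i}k and Sehnalov\'a \cite[Thm.~3]{HKKS} proved that \eqref{eq:LP} has value $J$ when $W(F)$ is a convex function of $F^TF$. They solve the LP with the moment-SOS hierarchy and extract the mean deformation from $\mu$. An optimal measure also contains a distribution of gradients, which looks like a description of the wrinkles. We ask when it is one. Call an optimal $\mu$ \emph{realizable} if it is the weak limit of the occupation measures of a minimizing sequence for \eqref{eq:cov}.

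\subsection{A model problem with a spurious solution}\label{sec:model}

Let $n=2$, $W(F)=|F^TF-I|^2$ and $y_\partial(x)=\alpha x$, where $\alpha=\cos\theta\in(0,1)$. With $R_\theta$ the rotation by $\theta$, the measure
\[
\mu=dx\otimes\delta_{\alpha x}\otimes\tfrac12(\delta_{R_\theta}+\delta_{R_{-\theta}})
\]
is feasible and has zero cost. It is not realizable: the mean of $\det Z$ under $\mu$ is $1$, whereas the mean of $\det\nabla y$ is $\alpha^2$ for every admissible $y$. We shall see that in the plane the determinant is the only obstruction on the distribution of gradients, and that in space there is no finite list of obstructions.

\subsection{Young measures and earlier work}\label{sec:ym}

Let $\nu$ be a compactly supported probability measure on $\R^{n\times n}$ with barycenter $\bar\nu$. We say that $\nu$ is of class rank, quasi, poly or conv if
\begin{equation}\label{eq:jensen}
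f(\bar\nu)\le\int f\,d\nu
\end{equation}
for every $f:\R^{n\times n}\to\R$ that is, respectively, rank-one convex, quasiconvex, polyconvex or convex. The first class consists of the laminates \cite{Ped}, and the second of the homogeneous gradient Young measures. The third consists of the measures for which \eqref{eq:jensen} is an equality for all minors, and the last one imposes no restriction. We use the following results of Kinderlehrer and Pedregal \cite{KP91,KP94} and Zhang \cite{Zhang}.

\begin{theorem}[Gradient Young measures]\label{thm:KP}
Let $p>1$. A measurable family $(\nu_x)_{x\in\Omega}$ of probability measures is generated by the gradients of a bounded sequence in $\Sob^{1,p}$ if and only if $\iint|Z|^p\,d\nu_x\,dx<\infty$, $\bar\nu_x=\nabla u(x)$ for some $u\in\Sob^{1,p}$, and almost every $\nu_x$ satisfies \eqref{eq:jensen} for the quasiconvex functions of growth $p$. The sequence $u_j$ can then be chosen in $u+\Sob^{1,p}_0$ with $|\nabla u_j|^p$ uniformly integrable.

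A compactly supported probability measure satisfying these inequalities is of class quasi, and it is generated by the gradients of a bounded sequence in $\Sob^{1,\infty}$.
\end{theorem}

This criterion can seldom be checked, and in general the four classes differ \cite{BFJK,Sve92}. Fantuzzi and Tobasco \cite{FT} used the difference between occupation measures and gradient Young measures to exhibit relaxation gaps. Moment constraints on minors are used in \cite{FHKMW} to compute polyconvex envelopes. On the positive side, gradient Young measures on diagonal or triangular $2\times2$ matrices are laminates \cite{Mul,HKL}. The minors determine the quasiconvex hull of two planar wells with equal determinants \cite{Sve2w}, which is a statement about barycenters. For uniqueness of simple laminates, see \cite{BJ92}, and for the Young measures of wrinkled nematic membranes, see \cite{CPB}.

Our question leads to measures on the full orthogonal group $O(n)$. Maps with gradient in $O(n)$ model flat origami \cite{DMP}. The subgroup $SO(n)$ carries no microstructure \cite{Res}. The quantitative form of this fact is due to Friesecke, James and M\"uller \cite{FJM} for $s=2$; see \cite[Sec.~2.4]{CS} for other exponents.

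\begin{theorem}[Geometric rigidity]\label{thm:FJM}
For $1<s<\infty$ there is $\kappa_s=\kappa_s(n)$ such that, for every cube $Q$ and every $u\in\Sob^{1,s}(Q;\R^n)$,
\[
\min_{R\in SO(n)}\int_Q|\nabla u-R|^s\,dx\le\kappa_s\int_Q\dist^s(\nabla u,SO(n))\,dx.
\]
\end{theorem}

Estimates of this kind are available for incompatible wells \cite{DS} and for suitable submanifolds \cite{Bor}. The two components of $O(n)$, however, are compatible. For a general compact set, the absence of rank-one connections does not exclude microstructure; see \cite{BFJK}, and \cite{FS} for the sharp condition for $2\times2$ matrices.

\subsection{Strict convexity in the Cauchy-Green strain tensor}

Assumption~\ref{ass:growth} and the following one are in force throughout.

\begin{assumption}[Strict strain convexity]\label{ass:convex}
We have $W(F)=\widetilde W(F^TF)$, where $\widetilde W$ is strictly convex on the cone $\Sbb^n_+$ of positive semidefinite matrices.
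\end{assumption}

This covers the isotropic and anisotropic Saint Venant-Kirchhoff energies computed in \cite{HKKS}. The next formula is due to Le Dret and Raoult \cite{LDR}, following Pipkin \cite{Pip}.

\begin{theorem}[Projection formula]\label{thm:LDR}
The rank-one convex, quasiconvex, polyconvex and convex envelopes of $W$ at $F$ all equal $\min_{P\succeq0}\widetilde W(F^TF+P)$.
\end{theorem}

The minimizer is unique by strict convexity. We call it the \emph{slack} $P(F)$, and we call $C(F):=F^TF+P(F)$ the \emph{relaxed strain}. Define
\begin{equation}\label{eq:chain}
\Mr(F)\subset\Mq(F)\subset\Mp(F)\subset\Mc(F)
\end{equation}
as the sets of measures of the four classes that have barycenter $F$ and are supported on $\{Z:Z^TZ=C(F)\}$. These sets are convex and weakly compact. Proposition~\ref{prop:opt} below shows that $\Mc(F)$ describes the solutions of the LP, and $\Mq(F)$ the realizable ones.

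\subsection{Contribution}

Suppose that $C(F)$ is nonsingular, and let $k=\rank P(F)$. For $k\le1$ the four sets \eqref{eq:chain} reduce to the same single measure, an elementary fact. Our results concern $k\ge2$.

\begin{enumerate}
\item For $k=2$, we show in Theorem~\ref{thm:two} that
\[
\Mr(F)=\Mq(F)=\Mp(F)\subsetneq\Mc(F),
\]
and that the smaller set is defined by the one equation $\int\det Z\,d\nu=\det F$. This characterizes the realizable solutions of the planar LP for arbitrary boundary data. It also gives an exact semidefinite program (SDP) over the optimal microstructures.

\item In every dimension, we show in Theorem~\ref{thm:fold} that a gradient Young measure on $O(n)$ that is not a Dirac mass cannot charge a set without putting proportional mass near its mirror images. As a consequence, the estimate of Theorem~\ref{thm:FJM} with $s=2$ extends to every compact subset of $O(n)$ without rank-one connections.

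\item For $k\ge3$, we show in Theorem~\ref{thm:three} that all inclusions in \eqref{eq:chain} are strict. Moreover, any condition on finitely many moments that accepts all of $\Mq(F)$ also accepts an optimal measure that is not realizable.
\end{enumerate}

To our knowledge these results are new. The first strict inclusion in item 3 is an adaptation of \v Sver\'ak's counterexample \cite{Sve92}.

\subsection{Outline}

Section~\ref{sec:opt} reduces the question to measures on $O(k)$. Sections~\ref{sec:two}, \ref{sec:fold} and \ref{sec:three} prove the three results above. Section~\ref{sec:pert} shows how the four envelopes of Theorem~\ref{thm:LDR} separate when the energy is perturbed. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:concl} lists open questions.

\section{Optimal occupation measures}\label{sec:opt}

\begin{lemma}\label{lem:jensen}
Let $\nu$ be a probability measure with barycenter $F$ and finite moment of order $p$. Then $\int W\,d\nu\ge\Wq(F)$, with equality if and only if $\nu\in\Mc(F)$.
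\end{lemma}

\begin{proof}
We have $\bar C:=\int Z^TZ\,d\nu=F^TF+\int(Z-F)^T(Z-F)\,d\nu\succeq F^TF$. Hence
\[
\int W\,d\nu\ge\widetilde W(\bar C)\ge\widetilde W(C(F))=\Wq(F).
\]
By strict convexity, the first inequality is an equality exactly when $Z^TZ=\bar C$ holds $\nu$-a.e., and the second exactly when $\bar C=C(F)$.
\end{proof}

Let $\mu$ be feasible for \eqref{eq:LP}. We recall three facts from the proof of \cite[Thm.~3]{HKKS}. The $x$-marginal of $\mu$ is Lebesgue measure. The conditional mean $\bar y(x)$ of $y$ is admissible for \eqref{eq:cov}. The conditional law $\nu_x$ of $Z$ has barycenter $\nabla\bar y(x)$.

\begin{proposition}[Optimal and realizable measures]\label{prop:opt}
\leavevmode
\begin{enumerate}
\item[(i)] A feasible $\mu$ is optimal if and only if $\bar y$ solves the relaxed problem and $\nu_x\in\Mc(\nabla\bar y(x))$ for a.e.\ $x$.
\item[(ii)] An optimal $\mu$ is realizable if and only if it is concentrated on $\{y=\bar y(x)\}$ and $\nu_x\in\Mq(\nabla\bar y(x))$ for a.e.\ $x$.
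\item[(iii)] If $y_\partial(x)=Fx$, the normalized $Z$-marginals of the optimal measures form the set $\Mc(F)$, and those of the realizable measures form the set $\Mq(F)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:jensen} gives $\int W\,d\mu\ge\int_\Omega\Wq(\nabla\bar y)\,dx\ge J$, and (i) is the case of equality.

A minimizing sequence has a subsequence that converges in $\mathscr L^p$ to some $u$ and whose gradients generate some $(\nu'_x)$. Its occupation measures converge to $dx\otimes\delta_{u(x)}\otimes\nu'_x$. With Theorem~\ref{thm:KP} this proves necessity in (ii). Conversely, under the conditions of (ii), Theorem~\ref{thm:KP} provides an admissible sequence that generates $(\nu_x)$ and has uniformly integrable energy densities. It converges to $\bar y$ in $\mathscr L^p$, and its energies converge to $\int W\,d\mu=J$.

In (iii), the normalized marginal $\nu$ of an optimal measure has barycenter $F$ and energy $J/|\Omega|=\Wq(F)$, so $\nu\in\Mc(F)$. In particular $\nabla\bar y$ is bounded. If $\mu$ is realizable and $f$ is quasiconvex, then (ii) gives
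\[
\int f\,d\nu\ge\frac1{|\Omega|}\int_\Omega f(\nabla\bar y)\,dx\ge f(F).
\]
Conversely, $dx\otimes\delta_{Fx}\otimes\nu$ is feasible for every $\nu\in\Mc(F)$, because the constraints are affine in $Z$. We conclude by (i) and (ii).
\end{proof}

Now suppose that $C=C(F)$ is nonsingular, and let $k=\rank P(F)$. The matrix $I-C^{-1/2}F^TFC^{-1/2}$ is positive semidefinite of rank $k$. There are therefore $X,Y\in O(n)$ with
\[
FC^{-1/2}=X\diag(S,I_{n-k})\,Y,\qquad S=\diag(s_1,\dots,s_k),\quad0\le s_i<1.
\]
For $R\in\R^{k\times k}$ put $\iota(R):=X\diag(R,I_{n-k})\,YC^{1/2}$.

\begin{lemma}[Reduction to $O(k)$]\label{lem:red}
For each of the four classes, $\iota$ induces a bijection from the measures of that class on $O(k)$ with barycenter $S$ to the corresponding set in \eqref{eq:chain}.
\end{lemma}

\begin{proof}
Let $\nu\in\Mc(F)$. The matrix $X^TZC^{-1/2}Y^T$ is orthogonal for $\nu$-a.e.\ $Z$, and its last $n-k$ diagonal entries have mean $1$. These entries thus equal $1$, which means that $Z\in\iota(O(k))$. Both $\iota$ and its left inverse, which extracts the upper left block of $X^TZC^{-1/2}Y^T$, have the form $M\mapsto AMB+D$. Composition with such a map preserves each of the four notions of convexity. For quasiconvexity, this follows by a linear change of variables, by Fubini's theorem, and by using periodic test functions that are independent of some variables.
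\end{proof}

A probability measure on $O(1)=\{\pm1\}$ is a laminate and is determined by its barycenter. This settles the case $k\le1$.

\begin{lemma}\label{lem:full}
If $k\ge2$, there is a laminate $\nu_*$ with barycenter $S$ whose support is $O(k)$. Moreover $\Mp(F)\ne\Mc(F)$.
\end{lemma}

\begin{proof}
Product measures on diagonal matrices are laminates, since rank-one convex functions are separately convex in the diagonal entries. The Haar probability measure on $O(k)$ is an average of uniform measures on the sets $\{R\diag(\pm1,\dots,\pm1)\}$, so it is a laminate with barycenter $0$.

Consider the product of the measures $(1-s_i)\delta_0+s_i\delta_1$ on diagonal matrices. Its atom at $0$ has positive mass. Replace this atom by Haar measure, and every other atom by the product measure on diagonal sign matrices with the same barycenter. This defines $\nu_*$. If we use instead the Haar measure of $SO(k)$, which also has barycenter $0$, the barycenter remains $S$ but the mean determinant changes.
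\end{proof}

\section{Exactness of the determinant constraint}\label{sec:two}

\begin{theorem}[Slack of rank two]\label{thm:two}
A probability measure $\nu$ on $O(2)$ is a laminate if and only if $\int\det Z\,d\nu=\det\bar\nu$. Consequently, if $C(F)$ is nonsingular and $\rank P(F)=2$, then
\begin{equation}\label{eq:two}
\Mr(F)=\Mq(F)=\Mp(F)=\Bigl\{\nu\in\Mc(F):\int\det Z\,d\nu=\det F\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
The equation is necessary because $\det$ is rank-one affine. To prove that it is sufficient, define for finite nonnegative measures on $O(2)$ the symmetric bilinear form
\[
\beta(\pi,\pi'):=\iint\det(Z-Z')\,d\pi(Z)\,d\pi'(Z').
\]
For a probability measure let $\Delta(\pi):=\int\det Z\,d\pi-\det\bar\pi$. Since $\det$ is a quadratic form, probability measures satisfy
\begin{equation}\label{eq:beta}
\beta(\pi,\pi')=\Delta(\pi)+\Delta(\pi')+\det(\bar\pi-\bar\pi').
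\end{equation}
The hypothesis is therefore $\beta(\nu,\nu)=0$. A direct computation gives
\begin{equation}\label{eq:signs}
\det(Z-Z')=\begin{cases}
\phantom{-}\frac12|Z-Z'|^2&\text{for two rotations},\\
-\frac12|Z-Z'|^2&\text{for two reflections},\\
\phantom{-}0&\text{for a rotation and a reflection}.
\end{cases}
\end{equation}

Suppose first that $\nu$ has finite support, and argue by induction on the number of atoms. By \eqref{eq:signs}, the equation $\beta(\nu,\nu)=0$ leaves two possibilities. The first is that each component of $O(2)$ carries at most one atom. Then $\nu$ is a Dirac mass or a simple laminate.

The second is that each component carries at least two atoms. Choose among the atoms any rotation $R$ and any reflection $H$. By \eqref{eq:signs}, $\beta(\nu,\delta_R)>0>\beta(\nu,\delta_H)$. Set
\[
\pi:=t\bigl(-\beta(\nu,\delta_H)\,\delta_R+\beta(\nu,\delta_R)\,\delta_H\bigr),\qquad\pi':=\nu-\pi,
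\]
where $t>0$ is the largest number for which $\pi'\ge0$. Then $\pi'$ is nonzero and has fewer atoms than $\nu$. By construction $\beta(\nu,\pi)=0$, and $\beta(\pi,\pi)=0$ by \eqref{eq:signs}. Bilinearity gives
\[
\beta(\pi',\pi')=0,\qquad\beta(\pi,\pi')=0.
\]
After normalization, $\pi$ is a simple laminate and $\pi'$ is a laminate by induction. By \eqref{eq:beta}, their barycenters $F_1,F_2$ differ by a matrix of rank at most one. If $m$ is the mass of $\pi$ and $f$ is rank-one convex, we obtain
\[
f(\bar\nu)\le mf(F_1)+(1-m)f(F_2)\le\int f\,d\nu.
\]

Now let $\nu$ be arbitrary and let $f$ be rank-one convex, hence continuous. By Carath\'eodory's theorem, some finitely supported probability measure on $O(2)$ gives the same integrals as $\nu$ to $Z$, $\det Z$ and $f(Z)$. Thus \eqref{eq:jensen} holds for $\nu$.

Finally, \eqref{eq:two} follows from Lemma~\ref{lem:red}, because $\det\iota(R)$ is a fixed nonzero multiple of $\det R$.
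\end{proof}

\begin{corollary}[Planar problems]\label{cor:plane}
Let $n=2$. Then \eqref{eq:two} holds for every $F$. For arbitrary boundary data, an optimal $\mu$ is realizable if and only if it is concentrated on $\{y=\bar y(x)\}$ and $\int\det Z\,d\nu_x=\det\nabla\bar y(x)$ for a.e.\ $x$.
\end{corollary}

\begin{proof}
Only the case of singular $C(F)$ remains to be considered. The solutions of $Z^TZ=C(F)$ then lie in a linear space of matrices of rank at most one. On this space $\det$ vanishes and rank-one convex functions are convex, so all sets in \eqref{eq:two} equal $\Mc(F)$. The second statement follows from Proposition~\ref{prop:opt}.
\end{proof}

Theorem~\ref{thm:two} allows us to optimize over all optimal microstructures. Let $V(Z)$ be any polynomial of degree at most $d$, where $d\ge1$, and expand
\[
V\bigl(\iota(R_\theta\diag(1,\pm1))\bigr)=\sum_{l=-d}^dv^\pm_l\,\mathrm e^{\mathrm il\theta}.
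\]

\begin{corollary}[Exact SDP]\label{cor:sdp}
If $C(F)$ is nonsingular and $\rank P(F)=2$, the minimum of $\int V\,d\nu$ over $\Mq(F)$ equals
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{z^+,z^-}\quad&\sum_{l=-d}^d\bigl(v_l^+z_l^++v_l^-z_l^-\bigr)\\
\text{s.t.}\quad&z^\pm_{-l}=\overline{z^\pm_l},\qquad(z^\pm_{l-m})_{0\le l,m\le d}\succeq0,\qquad
z_0^\pm=\frac{1\pm s_1s_2}2,\qquad z_1^\pm=\frac{s_1\pm s_2}2.
\end{aligned}
\end{equation}
It is attained by a laminate of finite order with at most six atoms.
\end{corollary}

\begin{proof}
A measure on $O(2)$ is a pair of measures on the circle. Let $z_l^\pm$ be their trigonometric moments. The conditions on mass and determinant fix $z_0^\pm$, and the barycenter fixes $z_1^\pm$, at the stated values. By the Carath\'eodory-Toeplitz theorem, the semidefinite constraints characterize the truncated moment sequences of nonnegative measures. Each circle is subject to three real linear constraints, so an extreme minimizer has at most three atoms on each. The induction in the proof of Theorem~\ref{thm:two} constructs its lamination tree.
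\end{proof}

\section{The fold inequality}\label{sec:fold}

Let $\Hh:=\{I-2\xi\xi^T:|\xi|=1\}$ be the set of reflections in hyperplanes. Two matrices $R,Z\in O(n)$ are rank-one connected if and only if $Z\in R\Hh$. They are then the gradients on the two sides of a fold.

\begin{theorem}[Fold inequality]\label{thm:fold}
For $n\ge2$ and $0<\delta\le1$ there is $\kappa=\kappa(n,\delta)$ with the following property. If $\nu$ is a homogeneous gradient Young measure on $O(n)$ with $\dist(\bar\nu,O(n))\ge\delta$, then
\begin{equation}\label{eq:fold}
\nu(E)\le\kappa\,\nu\bigl(\{Z:\dist(Z,E\Hh)<\delta\}\bigr)
\end{equation}
for every Borel set $E\subset O(n)$. In particular, if a homogeneous gradient Young measure on $O(n)$ is not a Dirac mass, every point of its support is rank-one connected to another point of its support.
\end{theorem}

The proof needs three lemmas. We fix a nonempty compact set $K\subset O(n)$, on which the constants in these lemmas may depend. Call $R\in O(n)$ \emph{unpaired} if $R\Hh\cap K=\emptyset$. The unpaired matrices form an open subset of $O(n)$. Replacing $K$ by $R^TK$ and deformations $u$ by $R^Tu$, we can move any one of them to $I$.

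We use the null Lagrangian
\[
q(M):=\tfrac12\bigl((\tr M)^2-\tr(M^2)\bigr)=\sum_{i<l}(M_{ii}M_{ll}-M_{il}M_{li}).
\]
For a Lipschitz map $v$, a cutoff $\zeta\in\mathscr C^1_c$ and any unit vector $e$,
\begin{equation}\label{eq:parts}
\int\zeta\,q(\nabla v)\,dx\le c\int|\nabla\zeta|\,|v-(v\cdot e)e|\,|\nabla v|\,dx.
\end{equation}
Indeed, $q$ is invariant under orthogonal changes of coordinates, so we may take $e=e_n$. The term of index $i<l$ on the left equals $-\int v_i(\partial_i\zeta\,\partial_lv_l-\partial_l\zeta\,\partial_iv_l)\,dx$, and $i<n$.

\begin{lemma}\label{lem:alg}
If $I$ is unpaired, there is $c_*>0$ such that $q(I-R^TZ)\ge c_*|Z-R|^2$ for all $Z\in K$ and all $R\in SO(n)$ with $|R-I|\le c_*$.
\end{lemma}

\begin{proof}
Let $Z\in O(n)$, and let $M_s,M_a$ be the symmetric and skew parts of $M=I-Z$. Then $M_s\succeq0$, $t:=\tr M_s=\frac12|M|^2$, and
\[
2q(M)=\bigl(t^2-|M_s|^2\bigr)+|M_a|^2.
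\]
The bracket is nonnegative and vanishes only if $\rank M_s\le1$. Hence $q(M)>0$ unless $Z\in\{I\}\cup\Hh$. If $t\le1$, we also have $2q(M)\ge|M_a|^2\ge2t-t^2\ge t$. Applied to $R^TZ$, this proves the claim with constant $\frac14$ when $|Z-R|^2\le2$.

If $|Z-R|^2>2$ and $R$ is close to $I$, then $Z$ lies in the compact set $\{Z\in K:|Z-I|\ge1\}$. On this set $q(I-Z)$ has a positive lower bound, and we conclude by continuity.
\end{proof}

For an open cube $Q$, let $\mathcal Y(Q)$ be the set of Young measures $(\nu_x)$ generated by gradients $\nabla u_j$ with $\int_Q\dist^2(\nabla u_j,K)\,dx\to0$. For such a sequence $|\nabla u_j|^2$ is uniformly integrable. By Theorem~\ref{thm:KP}, almost every $\nu_x$ is a measure of class quasi on $K$, and $\bar\nu_x=\nabla u(x)$. The map $u$ is $1$-Lipschitz, since $\|\nabla u\|\le1$. For $R\in O(n)$ and $v(x)=x-R^Tu(x)+\mathrm{const}$, the minors relations give
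\begin{equation}\label{eq:minors}
\int q(I-R^TZ)\,d\nu_x=q(\nabla v(x))\quad\text{for a.e. }x.
\end{equation}
We write $\langle f\rangle_Q$ for the mean of $f$ over $Q$, and $\mathcal E(Q,R):=\bigl\langle\int|Z-R|^2\,d\nu_x\bigr\rangle_Q$.

The use of a null Lagrangian to obtain a Caccioppoli inequality for a differential inclusion, as in the next proof, goes back to \cite{SveT}. The iteration is De Giorgi's.

\begin{lemma}[Small excess implies rigidity]\label{lem:rigid}
Let $R_0$ be unpaired. There is $\eps_0>0$ with the following property. If $(\nu_x)\in\mathcal Y(Q)$ and $\mathcal E(Q',R_0)\le\eps_0$ for some cube $Q'\subset Q$, then $\nu_x=\delta_R$ a.e.\ in $Q$, for a constant matrix $R\in K$ with $|R-R_0|<1$.
\end{lemma}

\begin{proof}
\emph{Step 1: the conclusion holds, with $R$ unpaired, on the cube concentric with $Q'$ of half its side.}
We may assume that $R_0=I$ and that $Q'$ has side $1$. Let $Q_j$ be the concentric cube of side $\frac12+2^{-j-1}$. We construct rotations $R_j$ inductively, and put
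\[
a_j:=\int_{Q_j}\int|Z-R_j|^2\,d\nu_x\,dx,\qquad s:=\frac{2n}{n+1}\in(1,2).
\]
On $O(n)$ the distance to $SO(n)$ takes only the values $0$ and $2$. Hence $\dist^s(Z,SO(n))\le|Z-R_j|^2$ on $K$. Applying Theorem~\ref{thm:FJM} on $Q_j$ to a generating sequence and passing to the limit, we find $R_{j+1}\in SO(n)$ with
\begin{equation}\label{eq:Ls}
\int_{Q_j}\int|Z-R_{j+1}|^s\,d\nu_x\,dx\le\kappa_sa_j.
\end{equation}
As long as $a_j\le1$, the triangle inequality gives
\begin{equation}\label{eq:drift}
|R_{j+1}-R_j|\le c\,a_j^{1/2}.
\end{equation}
Let $v=x-R_{j+1}^Tu+\mathrm{const}$ have mean zero on $Q_j$. The Sobolev conjugate of $s$ is $2n/(n-1)>2$, so \eqref{eq:Ls} and the Sobolev-Poincar\'e inequality yield
\[
\int_{Q_j}|v|^2\,dx\le c\,a_j^{2/s}=c\,a_j^{1+1/n}.
\]
Take a cutoff $\eta\in\mathscr C_c^1(Q_j)$ with $\eta\ge0$, $\eta=1$ on $Q_{j+1}$ and $|\nabla\eta|\le c2^j$. Let $m(x):=\int|Z-R_{j+1}|^2\,d\nu_x$, so that $|\nabla v|^2\le m$. If $|R_{j+1}-I|\le c_*$, then Lemma~\ref{lem:alg}, \eqref{eq:minors} and \eqref{eq:parts} give
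\[
c_*\int\eta^2m\,dx\le\int\eta^2q(\nabla v)\,dx\le c\,2^j\Bigl(\int_{Q_j}|v|^2\,dx\Bigr)^{1/2}\Bigl(\int\eta^2m\,dx\Bigr)^{1/2}.
\]
Therefore
\begin{equation}\label{eq:iter}
a_{j+1}\le c\,4^ja_j^{1+1/n}.
\end{equation}
For small $\eps_0$, induction based on \eqref{eq:drift} and \eqref{eq:iter} shows that $a_j\le4^{-nj}\eps_0$ and $|R_{j+1}-I|\le c\,\eps_0^{1/2}\le c_*$ for all $j$. Thus $R_j$ converges to a rotation $R$, and $\nu_x=\delta_R$ a.e.\ on the half cube. After decreasing $\eps_0$, the matrix $R$ is unpaired and $|R-I|<1$.

\emph{Step 2: continuation.}
Let $U$ be the largest open subset of $Q$ on which $\nu_x=\delta_R$ a.e. Since $R$ is unpaired, we may normalize anew so that $R=I$. Suppose that $U\ne Q$. Then there is an open ball $B\subset U$ with $\overline B\subset Q$ whose boundary contains a point outside $U$. Take this point as the origin, and write the center of $B$ as $-re$ with $|e|=1$. After adding a constant to $u$, the map $v=x-u$ vanishes on $\overline B$.

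Since $u$ is $1$-Lipschitz, we have $|v(x)|\le2|x|$, and $|x-v(x)-x'|\le|x-x'|$ for all $x'\in\overline B$. The latter inequality implies $v(x)\cdot(x-x')\ge0$. If $|x|\le r$ and $\tau\perp e$ is a unit vector, the point $x'=\sqrt{r|x|}\,\tau-|x|e$ lies in $\overline B$. This choice gives $\sqrt{r|x|}\;v(x)\cdot\tau\le2|x||v(x)|\le4|x|^2$, and so
\[
|v(x)-(v(x)\cdot e)e|\le4r^{-1/2}|x|^{3/2}.
\]
Let $Q^\rho=(-\rho,\rho)^n$. Use \eqref{eq:parts} with a cutoff $\zeta\ge0$ that equals $1$ on $Q^\rho$, is supported in $Q^{2\rho}$ and satisfies $|\nabla\zeta|\le c/\rho$. Together with Lemma~\ref{lem:alg} and \eqref{eq:minors}, it gives $\mathcal E(Q^\rho,I)\le c\sqrt{\rho/r}$ for small $\rho$. By Step~1, $\nu_x$ is a constant Dirac mass in a neighborhood of the origin. This neighborhood meets $B$, so the mass is $\delta_I$. Hence $0\in U$, a contradiction.
\end{proof}

We next turn this qualitative statement into a linear estimate. Covering arguments serve the same purpose for incompatible sets in \cite{DS,BJ15}. Here rigidity is known only near one matrix, which requires a second stopping condition.

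\begin{lemma}[Local linear estimate]\label{lem:linear}
If $I$ is unpaired, there are $\eps_1,c>0$ such that, for every cube $Q$ and every $u\in\Sob^{1,2}(Q;\R^n)$ with $\langle|\nabla u-I|^2\rangle_Q\le\eps_1$,
\[
\min_{R\in SO(n)}\int_Q|\nabla u-R|^2\,dx\le c\int_Q\dist^2(\nabla u,K)\,dx.
\]
\end{lemma}

\begin{proof}
Take $\eps_0$ from Lemma~\ref{lem:rigid} with $R_0=I$, and set
\[
\theta:=\min\Bigl\{1,\frac{\eps_0}{2^{n+3}\kappa_2}\Bigr\},\qquad\eps_1:=\min\Bigl\{\theta,\frac{\eps_0}{16}\Bigr\}.
\]
Write $g=\dist^2(\nabla u,SO(n))$ and $h=\dist^2(\nabla u,K)$. Let $R$ attain the minimum. Then $\langle|\nabla u-R|^2\rangle_Q\le\eps_1$ and $|R-I|^2\le\eps_0/4$. By Theorem~\ref{thm:FJM}, it suffices to prove $\int_Qg\le c\int_Qh$.

Select the maximal dyadic subcubes $Q'$ of $Q$ that satisfy at least one of
\[
\text{(a)}\quad\langle|\nabla u-R|^2\rangle_{Q'}>\eps_0/4,\qquad\qquad\text{(b)}\quad\langle g\rangle_{Q'}>\theta.
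\]
The cube $Q$ satisfies neither condition. So each selected cube has a parent violating (b), and $\int_{Q'}g\le2^n\theta|Q'|$. We split $\int_Qg$ into three parts.

Almost everywhere outside the selected cubes we have $g\le1$. There $g=\dist^2(\nabla u,O(n))\le h$, because the two components of $O(n)$ are at distance $2$.

The selected cubes satisfying (a) have total volume at most $4\kappa_2\eps_0^{-1}\int_Qg$. By the choice of $\theta$, they contribute at most $\frac12\int_Qg$.

Every other selected cube satisfies $\langle|\nabla u-I|^2\rangle_{Q'}\le\eps_0$ and $\langle g\rangle_{Q'}>\theta$. These two inequalities force $\langle h\rangle_{Q'}\ge\gamma$, for some $\gamma>0$ independent of $u$ and $Q'$. Otherwise, a sequence of counterexamples rescaled to the unit cube would generate an element of $\mathcal Y$ that has excess at most $\eps_0$ and is not supported on $SO(n)$, contrary to Lemma~\ref{lem:rigid}. These cubes thus contribute at most $2^n\theta\gamma^{-1}\int_Qh$.

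Adding the three parts and absorbing $\frac12\int_Qg$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
Let $K:=\{Z\in O(n):\dist(Z,\Hh)\ge\delta\}$, so that $I$ is unpaired. Fix $\eps>0$ with $4\eps^2\le\eps_1$ and $2\eps<\delta$. All constants below depend only on $n$ and $\delta$.

Let $\nu$ be generated by the gradients of a bounded sequence $u_j$ in $\Sob^{1,\infty}((-2,2)^n;\R^n)$. The means of $|\nabla u_j-I|^2$ over the cubes $x+(-1,1)^n$ are equicontinuous in $x\in(-1,1)^n$. They therefore converge uniformly to
\[
\int|Z-I|^2\,d\nu\ge|\bar\nu-I|^2\ge\delta^2>4\eps^2.
\]
Let $G_j$ be the set of Lebesgue points of $\nabla u_j$ in $(-1,1)^n$ at which $|\nabla u_j-I|<\eps$. For large $j$, by continuity in the side length, each $x\in G_j$ is the center of a cube $Q_x\subset(-2,2)^n$ with
\[
\langle|\nabla u_j-I|^2\rangle_{Q_x}=4\eps^2.
\]
Let $R$ be the rotation given by Lemma~\ref{lem:linear} on $Q_x$, and put $\tau:=\langle|\nabla u_j-R|^2\rangle_{Q_x}^{1/2}$. Then $|R-I|\ge2\eps-\tau$, so $\eps\le|\nabla u_j-R|+\tau$ on $G_j$. Squaring and integrating over $G_j\cap Q_x$, we get
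\[
\eps^2|G_j\cap Q_x|\le4\tau^2|Q_x|\le c\int_{Q_x}\dist^2(\nabla u_j,K).
\]
By the Besicovitch covering theorem, a countable family of these cubes covers $G_j$ with bounded overlap. Hence $|G_j|\le c\int_{(-2,2)^n}\dist^2(\nabla u_j,K)$. Letting $j\to\infty$ gives
\[
\nu(\{|Z-I|<\eps\})\le c\int\dist^2(Z,K)\,d\nu\le c\,\nu(\{\dist(Z,\Hh)<\delta\}).
\]
The hypotheses are invariant under left multiplication, so the same bound holds with $R$ and $R\Hh$ in place of $I$ and $\Hh$, for every $R\in O(n)$. Any set $E\subset O(n)$ is covered by a bounded number of balls of radius $\eps$ centered in $E$. This proves \eqref{eq:fold}.

If $\nu$ is not a Dirac mass, then $\bar\nu\notin O(n)$, because $O(n)$ lies on a sphere. Let $R$ belong to the support, and take $E=\{Z\in O(n):|Z-R|<\delta\}$. For all small $\delta$, \eqref{eq:fold} shows that the support meets the $2\delta$-neighborhood of $R\Hh$. By compactness it meets $R\Hh$.
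\end{proof}

\begin{corollary}[Rigidity without folds]\label{cor:rigid}
Let $K\subset O(n)$ be nonempty, compact and without rank-one connections. There is $c$ such that, for every cube $Q$ and every $u\in\Sob^{1,2}(Q;\R^n)$,
\[
\min_{R\in K}\int_Q|\nabla u-R|^2\,dx\le c\int_Q\dist^2(\nabla u,K)\,dx.
\]
\end{corollary}

\begin{proof}
Suppose that $u_j$ violates the estimate with constant $j$ on the unit cube. Since $K$ is bounded, $d_j:=\int_Q\dist^2(\nabla u_j,K)\,dx$ tends to zero, and a subsequence generates some $(\nu_x)\in\mathcal Y(Q)$. By Theorem~\ref{thm:fold}, $\nu_x=\delta_{\nabla u(x)}$ for a.e.\ $x$.

Every point of $K$ is unpaired. Lemma~\ref{lem:rigid}, applied on a small cube around a Lebesgue point of $\nabla u$, shows that $\nabla u$ is a constant element of $K$, which we may take to be $I$. Thus $\nabla u_j\to I$ in $\mathscr L^2$. For large $j$, Lemma~\ref{lem:linear} gives rotations $R_j$ with $\int_Q|\nabla u_j-R_j|^2\,dx\le cd_j$. It follows that $\dist^2(R_j,K)\le cd_j$. Replacing $R_j$ by a nearest point of $K$ yields a contradiction.
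\end{proof}

\section{Failure of finite moment tests}\label{sec:three}

\begin{theorem}[Slack of rank at least three]\label{thm:three}
Let $C(F)$ be nonsingular and $k=\rank P(F)\ge3$. Then
\[
\Mr(F)\subsetneq\Mq(F)\subsetneq\Mp(F)\subsetneq\Mc(F).
\]
Moreover, there is $\nu_*\in\Mr(F)$ with the following property. For any continuous functions $f_1,\dots,f_N$ on $\R^{n\times n}$, there is $\nu\in\Mp(F)\setminus\Mq(F)$ such that $\int f_i\,d\nu=\int f_i\,d\nu_*$ for all $i$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:red}, we may work with measures on $O(k)$ with barycenter $S$. Lemma~\ref{lem:full} gives the last strict inclusion and the laminate $\nu_*$.

\emph{Step 1: matching finitely many moments.}
Let $1,h_1,\dots,h_m$ be a basis of the space of functions on $O(k)$ spanned by the constants, the minors and the $f_i$. Put $h=(h_1,\dots,h_m)$. The point $z=\int h\,d\nu_*$ is interior to the convex hull of $h(O(k))$. Otherwise, a nontrivial combination of $1,h_1,\dots,h_m$ would be nonnegative with zero integral, and it would vanish on the support of $\nu_*$, which is $O(k)$.

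Hence $z$ is interior to the convex hull of finitely many points $h(R_1),\dots,h(R_l)$, and this remains true after small perturbations of the $R_i$. Each set $R\Hh$ is a compact manifold of dimension $k-1$, and
\[
k-1<\tfrac12k(k-1)=\dim O(k)\qquad\text{for }k\ge3.
\]
Moving the $R_i$ one after another, we can therefore arrange that no two are rank-one connected. We obtain a probability measure $\nu$ on these points with $\int h\,d\nu=z$. It is of class poly. Its barycenter $S$ is not orthogonal, so it is not a Dirac mass. By Theorem~\ref{thm:fold} it is not of class quasi.

\emph{Step 2: a microstructure that is not a laminate, for $S=0$.}
\v Sver\'ak \cite{Sve92} proved that for every $\eps>0$ there is a rank-one convex function $f_\eps$ on $\R^{3\times2}$ such that
\[
f_\eps(M)=-d_1d_2d_3+\eps|M|^2+\eps|M|^4\qquad\text{for all }M=\begin{pmatrix}d_1&0\\0&d_2\\d_3&d_3\end{pmatrix}.
\]
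We produce his three interacting waves by composing folds. Let $\chi=\operatorname{sign}\cos$, let $w$ be a periodic primitive of $\chi$, and let $e=(e_1+e_2-e_3)/\sqrt3\in\R^k$. Define
\[
\psi_j(x):=x-(x\cdot e)e+j^{-2}w(j^2x\cdot e)\,e,\qquad
u_j(x):=j^{-1}\bigl(w(j\,\psi_j(x)\cdot e_i)\bigr)_{i=1}^k.
\]
The maps $u_j$ are $1$-Lipschitz and tend to zero uniformly. Almost everywhere, $\nabla u_j=D_j\nabla\psi_j\in O(k)$, where $D_j$ is a diagonal sign matrix and $\nabla\psi_j\in\{I,I-2ee^T\}$.

Let $\Pi$ be the orthogonal projection onto $e^\perp$. Then $j\psi_j(x)=j\Pi x+O(1/j)$ and $(\Pi x)_3=(\Pi x)_1+(\Pi x)_2$. The linear forms $x\cdot e$ and $(\Pi x)_i$, $i\ne3$, are independent. Hence $\nabla u_j$ generates a homogeneous Young measure $\nu_0$ on $O(k)$ with barycenter $0$. In the limit, the first three signs have the law of
\[
(d_1,d_2,d_3)=\bigl(\chi(\theta_1),\chi(\theta_2),\chi(\theta_1+\theta_2)\bigr),
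\]
where $\theta_1,\theta_2$ are independent uniform angles. Given $\theta_1+\theta_2\equiv\theta\in[-\pi,\pi]$, the mean of $d_1d_2$ is $1-2|\theta|/\pi$. So the mean of $d_1d_2d_3$ is $\frac12$.

Let $T$ be the $k\times2$ matrix with columns $e_1+e_3$ and $e_2+e_3$. Both columns are orthogonal to $e$, so $(\nabla u_j)T=D_jT$. Let $f(Z)$ be the value of $f_{1/80}$ at the first three rows of $ZT$. Then $f$ is rank-one convex, and
\begin{equation}\label{eq:viol}
\int f\,d\nu_0=-\frac12+\frac{4+16}{80}<0=f(0).
\end{equation}

\emph{Step 3: moving the barycenter to $S$.}
We apply a linear map to the graphs of the $u_j$; see \cite{HKL} for a related transformation of Young measures. With $\Gamma=(I-S^2)^{-1/2}$, the map
\[
(x,u)\mapsto\bigl(\Gamma(x+Su),\ \Gamma(Sx+u)\bigr)
\]
preserves $|x|^2-|u|^2$, and its inverse is obtained by changing $S$ to $-S$. For $\|SZ\|<1$ it sends the graph of $Z$ to the graph of
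\[
\Phi_S(Z):=\Gamma(S+Z)(I+SZ)^{-1}\Gamma^{-1}.
\]
Thus $\Phi_S(O(k))=O(k)$ and $\Phi_S(0)=S$. The functions $\omega_S(Z):=\det(\Gamma(I+SZ))>0$ satisfy $\omega_S(Z)\,\omega_{-S}(\Phi_S(Z))=1$.

The maps $x\mapsto\Gamma(x+Su_j(x))$ are bi-Lipschitz homeomorphisms of $\R^k$ that converge uniformly to $\Gamma x$. The transformed graphs therefore define $1$-Lipschitz maps converging to $x\mapsto Sx$. By the change of variables formula, their gradients generate the homogeneous measure $\nu$ on $O(k)$ given by
\[
\int\varphi\,d\nu=\frac1{\det\Gamma}\int\varphi(\Phi_S(Z))\,\omega_S(Z)\,d\nu_0(Z).
\]
Put $\tilde f:=\omega_{-S}\cdot(f\circ\Phi_{-S})$. By \eqref{eq:viol}, $\int\tilde f\,d\nu<0=\tilde f(S)$.

The function $\tilde f$ is defined on a ball $\{\|Z\|\le r\}$ with $r>1$, and it is rank-one convex there. Indeed, by the Sherman-Morrison formula, its restriction to a rank-one segment is a positive multiple of
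\[
t\mapsto(1+\gamma t)\,f\Bigl(Z_0+\frac t{1+\gamma t}\,ab^T\Bigr),\qquad1+\gamma t>0,
\]
for some $Z_0,a,b,\gamma$. This is convex, as a perspective of a convex function. Fix $r'\in(1,r)$ and a large number $\lambda$. The function equal to $\max\{\tilde f(Z),\lambda(\|Z\|-r')\}$ for $\|Z\|\le r$, and to $\lambda(\|Z\|-r')$ elsewhere, is rank-one convex on $\R^{k\times k}$. It agrees with $\tilde f$ on $\{\|Z\|\le1\}$. Hence $\nu$ is of class quasi and is not a laminate.
\end{proof}

\section{Perturbed energies}\label{sec:pert}

The four envelopes of $W$ coincide, so they do not distinguish the sets \eqref{eq:chain}. A small additional energy, such as a coupling to an external field, does distinguish them.

\begin{proposition}[First-order expansion]\label{prop:pert}
Let $p\ge n$, and let $V$ be continuous with $|V(Z)|\le c(1+|Z|^p)$. For each $\square\in\{\mathrm{rank},\mathrm{quasi},\mathrm{poly},\mathrm{conv}\}$, the corresponding envelope satisfies
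\[
(W+\eps V)_\square(F)=\Wq(F)+\eps\min_{\nu\in\mathcal M_\square(F)}\int V\,d\nu+o(\eps)\qquad\text{as }\eps\downarrow0.
\]
\end{proposition}

\begin{proof}
For small $\eps$, the function $W+\eps V$ has two-sided growth $p$, uniformly in $\eps$. Its envelope at $F$ is the infimum of $\int(W+\eps V)\,d\nu$ over the measures of class $\square$ with barycenter $F$ \cite[Ch.~6]{Dac}. This gives the upper bound.

Let $\nu_\eps$ attain this infimum up to $\eps^2$. The moments of order $p$ of $\nu_\eps$ are bounded, and $\int W\,d\nu_\eps\to\Wq(F)$ by Theorem~\ref{thm:LDR}. Let $\nu$ be the weak limit along a sequence $\eps\to0$. It has barycenter $F$, and $\int W\,d\nu\le\Wq(F)$. By Lemma~\ref{lem:jensen}, equality holds and $\nu\in\Mc(F)$. Since $\int W\,d\nu_\eps\to\int W\,d\nu$, the function $|Z|^p$ is uniformly integrable along the sequence. So the integrals of all continuous functions of growth $p$ converge.

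In particular, $\nu$ satisfies those inequalities \eqref{eq:jensen} of class $\square$ in which $f$ has growth $p$. This implies $\nu\in\mathcal M_\square(F)$. For the class poly we use $p\ge n$, and for the class quasi we use Theorem~\ref{thm:KP}. For the class rank, the construction at the end of Section~\ref{sec:three} modifies any rank-one convex function outside a given ball so that it has linear growth. The lower bound now follows from
\[
(W+\eps V)_\square(F)\ge\Wq(F)+\eps\int V\,d\nu_\eps-\eps^2.\qedhere
\]
\end{proof}

In the plane, the rank-one convex, quasiconvex and polyconvex envelopes thus agree to first order under every such perturbation, whether or not it is convex or frame indifferent. In the setting of Corollary~\ref{cor:sdp}, with $d\le p$, their common derivative is the value of \eqref{eq:sdp}. In the setting of Theorem~\ref{thm:three}, the Hahn-Banach theorem shows that any two of the four envelopes separate at first order for a suitable $V$.

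\section{Examples}\label{sec:ex}

Let $W(F)=|F^TF-I|^2$, the Saint Venant-Kirchhoff (SVK) energy with zero Poisson ratio. The relaxed strain is obtained from $F^TF$ by raising to $1$ every eigenvalue below $1$. It is always nonsingular, and $k$ is the number of singular values of $F$ below $1$.

\subsection{SVK energy in the plane}

Choose any probability measure $\nu^+$ on the rotations and any probability measure $\nu^-$ on the reflections, neither of them a Dirac mass. Let $\sigma_\pm^2=\int|Z-\bar\nu^\pm|^2\,d\nu^\pm$. By \eqref{eq:signs}, the mixture $\nu=\lambda\nu^++(1-\lambda)\nu^-$ satisfies $\beta(\nu,\nu)=\lambda^2\sigma_+^2-(1-\lambda)^2\sigma_-^2$. It is therefore the gradient distribution of a zero-energy microstructure for exactly one proportion,
\[
\lambda=\frac{\sigma_-}{\sigma_++\sigma_-}.
\]
In other words, the orientations of the face-up and face-down parts of a finely folded sheet can be prescribed independently. In the problem of Section~\ref{sec:model}, an optimal distribution of gradients is realizable exactly when the reflections have mass $(1-\alpha^2)/2$.

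\subsection{SVK energy in space}

Let $n=3$ and $F=0$. The rotation represented by a unit quaternion $a\in\R^4$ is $R(a)=\Lambda(aa^T-\frac14I)$, where $\Lambda$ is a linear isomorphism from the traceless symmetric $4\times4$ matrices onto $\R^{3\times3}$. Let $a_1,\dots,a_5$ be the vertices of a regular simplex on the unit sphere, and put $R_i=R(a_i)$. Since $\sum a_ia_i^T=\frac54I$, we have $\sum R_i=0$. The cofactor matrix of $\pm R_i$ is $R_i$. Hence the uniform measure on the ten matrices $\pm R_i$ belongs to $\Mp(0)$.

The span $L$ of the $R_i$ contains no matrix of rank one. Indeed, by the singular value decomposition, such a matrix is a multiple of $R(a)+R(b)$ with $a\perp b$. Its preimage under $\Lambda$ therefore has two distinct double eigenvalues. On the other hand, the elements of $\Lambda^{-1}L$ have the form $\sum t_ia_ia_i^T$. Up to a factor, this is the compression of $\diag(t_1,\dots,t_5)$ to the hyperplane $\sum x_i=0$, whose eigenvalues are the critical points of $\prod(\lambda-t_i)$. A double critical point of a real-rooted polynomial is a triple root, and a quintic cannot have two triple roots.

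The ten-point measure is thus optimal and satisfies all minors relations, but it is not realizable. For the convex quadratic $V(Z)=\dist^2(Z,L)$, Theorem~\ref{thm:fold} shows that $\int V\,d\nu>0$ on $\Mq(0)$. By Proposition~\ref{prop:pert}, for small $\eps>0$,
\[
(W+\eps V)_{\mathrm{poly}}(0)=0,\qquad(W+\eps V)_{\mathrm{quasi}}(0)\ge c\,\eps.
\]
It is known that the minors relations can fail to detect the rigidity of a subspace \cite{BFJK}. The example shows that this already happens for measures on $O(3)$.

\section{Conclusions and perspectives}\label{sec:concl}

For energies strictly convex in the strain tensor, the rank of the slack matrix tells us how far a solution of the occupation measure LP can be read as a microstructure. With rank at most one, no further constraint on the gradients is needed. With rank two, the determinant constraint is necessary and sufficient. With rank three or more, no finite number of moments is enough.

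Several questions remain open.
\begin{itemize}
\item \emph{Explicit cuts.} The inequalities \eqref{eq:fold} are linear in $\nu$ and could be added to the LP, but our constant comes from a compactness argument. Its dependence on $\delta$ is unknown.
\item \emph{Infinite families of constraints.} Theorem~\ref{thm:three} does not rule out a convergent hierarchy for $\Mq(F)$ with a growing number of moments. We have not found an explicit description of this set for $k\ge3$.
\item \emph{Singular relaxed strain.} For $n\ge3$ and singular $C(F)$, and also for membranes in space, Stiefel manifolds replace $O(k)$. Their rank-one connections can be arbitrarily short, so Section~\ref{sec:fold} does not apply.
\end{itemize}

\end{document}
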